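# SAMPLE MEAN BASED INDEX POLICIES THAT BEAT THE CONTRACTION CONSTANT FOR TWO OR MORE ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandit policies that rank the arms by a common function of the time, the number of plays and the sample mean. Agrawal obtained logarithmic regret for such policies, with a constant given by a contraction of the Kullback–Leibler number. We improve this constant within the same class, for every number of arms $p\ge2$ and every rule for breaking ties. For rewards in $[0,1]$, the improvement on the kl-UCB constant is strict at every non-Bernoulli arm when the best mean is below one. For a fixed non-degenerate arm of this kind with gap $\Delta\to0$, the excess over the Lai–Robbins coefficient of its number of plays falls from order $\Delta^{-2}$ to $O(1)$. For two arms this order is optimal. We also characterize the monotone likelihood ratio families on $\{0,\dots,d\}$ that admit an asymptotically efficient two-armed sample mean index. They are those whose log-likelihood ratios have the form $\alpha-\theta k-\beta\lfloor\lambda k+c\rfloor$.

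INDEX POLICIES; ASYMPTOTIC EFFICIENCY; LARGE DEVIATIONS; BALANCED WORDS

## 1. Introduction

In the multi-armed bandit problem a player repeatedly chooses one of $p$ arms, each of which yields i.i.d. rewards with an unknown law from a known family. The regret is the expected reward lost by not always choosing a best arm. Lai and Robbins [16] and Burnetas and Katehakis [5] showed that the regret of a uniformly good policy is asymptotically at least a constant times $\log n$, where the constant is determined by Kullback–Leibler numbers.

Agrawal [1] considered indices that use the rewards only through their sample mean. His main result, Theorem 4.10, gives logarithmic regret with the Kullback–Leibler number replaced by its infimum over all laws having the given mean. This *contraction constant* is optimal for one-parameter exponential families. The indices UCB1 [2] and kl-UCB [6] came with finite-time bounds, but they do not improve on it, and it remains the best published guarantee we know of for this class. Better constants have been obtained by retaining more data, such as higher empirical moments [13] or the empirical distribution [6], [12], [20]. Baudry *et al.* [3] reduce the computation and storage that the latter requires. Ramdas [21] characterizes the families in which an unrestricted policy can attain the lower bound.

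In this paper we improve the contraction constant without retaining more data. An arm is played only when the clock, read modulo a period, agrees with a multiple of its reward sum. The waiting time between two plays is then a sawtooth function of the last reward, and the clock adds these waiting times up. This makes a second statistic available to the index. The construction works with as few as two arms. For two arms we also prove a converse, which shows that on $\{0,\dots,d\}$ no other form of likelihood ratio can be used without loss.

Several ingredients have precedents. A clock compensates for limited memory in Cover [8]. The link between carries and partial sums modulo a base is classical; see [4]. Our test is a version of Page's cumulative sum procedure [19]. Comparisons with a leader appear in [7] and [16], and shifted grids in [11]. The ordering used in the converse is that of a monotone branching program [18].

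Section 2 states the problem and proves the two-armed lower bound. Section 3 collects preliminaries. Section 4 contains the indices and the main result, Theorem 4.3. Section 5 applies the two bounds to particular families.

## 2. The problem

Arm $j\in\{1,\dots,p\}$ yields i.i.d. rewards $X^j_1,X^j_2,\dots$ with law $\rho_j\in\mathcal N$, independently of the other arms. We assume that

$$\text{for each }\rho\in\mathcal N\text{ there is }s>0\text{ with }\int e^{s|t|}\rho(dt)<\infty.\tag{2.1}$$

The proofs of Lemmas 4.12 and 4.13 in [1] also use this condition, since they need the Cramér function to be positive on both sides of the mean.

Let $m_\rho$ be the mean of $\rho$, and put $m^*=\max_j m_{\rho_j}$ and $\Delta_j=m^*-m_{\rho_j}$. Arm $j$ is *inferior* if $\Delta_j>0$. Let $T_n(j)$ be its *count*, that is, its number of plays up to time $n$. The regret is
$$R_n=\sum_j\Delta_j\,ET_n(j).$$

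*The Kullback–Leibler number and its contraction.* Write $\mathcal I(\nu,\rho)$ for the Kullback–Leibler number. With $\inf\varnothing=\infty$, define

$$I(\nu,z):=\inf\{\mathcal I(\nu,\rho):\rho\in\mathcal N,\ m_\rho>z\},\qquad J(x,z):=\inf\{I(\pi,z):m_\pi\le x\},$$

where $\pi$ ranges over all laws with a finite mean. The function $J$ is non-increasing in $x$ and non-decreasing in $z$. Put $J(x^+,z^-):=\sup_{x<w<y<z}J(w,y)$.

*Index policies.* A *sample mean based index policy* is given by Borel functions $g_{ni}$, common to all arms. It first plays every arm once. Thereafter, at time $n$, it selects an arm maximizing $g_{ni}(x)$, where $i$ and $x$ are the arm's count and sample mean. Theorem 4.10 of [1] provides such policies with

$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{j:\Delta_j>0}\frac{\Delta_j}{J(m_{\rho_j}^+,m^{*-})}.\tag{2.2}$$

That theorem allows a class of functions in place of $J$. By its conditions P1 and P2, none of them exceeds $J$.

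*Lower bounds.* A policy is *uniformly good* if $R_n=o(n^a)$ for every $a>0$ and every configuration in $\mathcal N^p$.

**Theorem 2.1** ([16], [5]). *Every uniformly good policy satisfies $\liminf_n ET_n(j)/\log n\ge1/I(\rho_j,m^*)$ for each inferior arm $j$.*

A policy that attains these bounds at every configuration is *asymptotically efficient*.

Call a policy *memoryless* if its choice at time $n$ is a measurable function of the current counts, the current reward sums and a variable $\xi_n$, where $(\xi_n)$ is independent of the rewards. This includes every sample mean based index policy that breaks ties by label or by lot. Write $\mu^h$ for the translate of a measure $\mu$ by $h$.

**Theorem 2.2.** *Let $p=2$ and $\rho_1=\nu$. Let $\rho\in\mathcal N$ satisfy $m_\nu<m_{\rho_2}<m_\rho$ and $\mathcal I(\nu,\rho)<\infty$. Fix $h>0$, and put $f=\log(d\nu/d\rho)$ and $f_h(t)=f(t+h)-f(t)$.*

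*Suppose that there are $\delta\in(0,1]$ and measures $\mu_1,\mu_2,\mu_3$, each of mass at least $a>0$, such that $\mu_l\le\nu$, $\mu_l^h\le\nu$ and*
$$f_h(t_1)+\delta\le f_h(t_2)\le f_h(t_3)-\delta\qquad(\mu_1\times\mu_2\times\mu_3\text{-a.e.}).$$
*Then every uniformly good memoryless policy satisfies*
$$\liminf_{n\to\infty}\frac{ET_n(1)}{\log n}\ge\frac1{\mathcal I(\nu,\rho)-a^2\delta^2/32}.$$

*Proof.* We modify the rewards of arm 1 so that its plays can only be delayed, while the law of its rewards moves closer to that under $\rho$.

Condition on the rewards of arm 2 and on $(\xi_n)$. If arm 1 has count $i$ and sum $S$ at time $n$, let $\Phi_i(n,S)\le\infty$ be the time of its next play. This is a first entrance time into a set determined by $(i,S)$, so it is non-decreasing in $n$. Put $\Phi_i(\infty,S)=\infty$. The play times of arm 1 satisfy $\tau_0=0$ and $\tau_{i+1}=\Phi_i(\tau_i,S_i)$, where $S_i$ is the sum of its first $i$ rewards.

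We modify the rewards in consecutive pairs, preserving the sum of each pair. Primes denote the modified play times. Suppose that $2i$ rewards have been treated and that $\tau'_{2i}\ge\tau_{2i}$. Then $\tau'_{2i+1}\ge\tau_{2i+1}$. Let
$$U=\{u:\Phi_{2i+1}(\tau'_{2i+1},S_{2i}+u+h)\ge\Phi_{2i+1}(\tau'_{2i+1},S_{2i}+u)\}.$$
Define a measure $\mu$ and a map $\Psi$ as follows.

- If $U$ carries at least half the mass of $\mu_2$, take $\mu=(\mu_2|_U)\times\mu_3^h$ and $\Psi(u,w)=(u+h,w-h)$.
- Otherwise take $\mu=(\mu_2|_{U^c})^h\times\mu_1$ and $\Psi(u,w)=(u-h,w+h)$.

In both cases $\mu\le\nu^{\otimes2}$, $\Psi_*\mu\le\nu^{\otimes2}$, and the mass $|\mu|$ is at least $a^2/2$. Moreover, $\Psi$ decreases $f(u)+f(w)$ by at least $\delta$, $\mu$-a.e.

Apply $\Psi$ to the next pair $(u,w)$ with probability $(\delta/4)(d\mu/d\nu^{\otimes2})(u,w)$. The choice of $U$ and the monotonicity of $\Phi$ give $\tau'_{2i+2}\ge\tau_{2i+2}$, which continues the induction.

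The conditional law of the modified pair is $Q=\nu^{\otimes2}+(\delta/4)(\Psi_*\mu-\mu)$. We have
$$\log\frac{dQ}{d\rho^{\otimes2}}\le\zeta:=\frac{dQ}{d\nu^{\otimes2}}-1+f(u)+f(w),$$
and
$$\int\zeta\,dQ\le2|\mu|\frac{\delta^2}{16}+2\mathcal I(\nu,\rho)-|\mu|\frac{\delta^2}4\le2\mathcal I(\nu,\rho)-\frac{a^2\delta^2}{16}.$$
Since $Q\le2\nu^{\otimes2}$ and $f\in L^1(\nu)$, the successive variables $\zeta$ are uniformly integrable. Fix $\kappa>\mathcal I(\nu,\rho)-a^2\delta^2/32$. By the weak law for martingale differences, the log-likelihood ratio of $q$ modified pairs exceeds $2q\kappa$ with probability $o(1)$.

Take $q=\lfloor(1-\varepsilon)\log n/(2\kappa)\rfloor$ with $0<\varepsilon<1$. A change of measure gives
$$P_\nu(T_n(1)<2q)\le P(\tau'_{2q}>n)\le o(1)+n^{1-\varepsilon}P_\rho(T_n(1)<2q).$$
The last probability is at most $E_\rho T_n(2)/(n-2q)$. As the policy is uniformly good, the right side tends to zero. Now let $\varepsilon$ and $\kappa$ decrease to their limits. ∎

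## 3. Preliminaries

We use two standard facts without further comment. After a stopping time, the unobserved rewards of an arm are i.i.d. and independent of the past. Under (2.1), the mean $\bar X_k$ of $k$ rewards satisfies $P_\rho(|\bar X_k-m_\rho|\ge\delta)\le2e^{-ck\delta^2}$ for $0<\delta\le1$, where $c>0$ depends on $\rho$.

**Lemma 3.1.** *If $\rho\in\mathcal N$ and $m_\rho>z$, then $P_\rho(iJ(\bar X_i,z)\ge a)\le e^{-a}$.*

*Proof.* The argument is Csiszár's [9]. If $P_\rho(\bar X_i\le x)>0$, let $\pi$ be the law of $X_1$ given this event. Then $m_\pi\le x$. Superadditivity of relative entropy with respect to a product measure gives
$$iJ(x,z)\le i\,\mathcal I(\pi,\rho)\le-\log P_\rho(\bar X_i\le x).$$
The claim follows because $J(\cdot,z)$ is non-increasing. ∎

Let $\{y\}=y-\lfloor y\rfloor$. For a law $G$ on $[0,1]$ with quantile function $G^{-1}$, define its *offsets* by $c_i=G^{-1}(\{i(1+\sqrt5)/2\})$.

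**Lemma 3.2.** *There is an absolute constant $C$ such that, for monotone $H:[0,1]\to\mathbb R$ and all integers $l\ge0$, $k\ge1$,*
$$\Big|\sum_{i=l+1}^{l+k}H(c_i)-k\int H\,dG\Big|\le C\,|H(1)-H(0)|\log(2k).$$

*Proof.* Any $k$ consecutive points of the golden rotation have discrepancy $O(k^{-1}\log 2k)$. Apply Koksma's inequality to $H\circ G^{-1}$. See [15], Chapter 2, Theorems 3.4 and 5.1. ∎

A *staircase* is a function $t\mapsto\alpha-\theta t-\beta\lfloor\lambda t+c\rfloor$ with $\beta\ge0$.

**Lemma 3.3.** *A function $f$ on $\{0,\dots,d\}$ is a staircase if and only if, for each $h$, the difference $f(k+h)-f(k)$ takes at most two values. In that case $(\lambda,c)$ can be taken from a finite subset of $[0,1)^2$ depending only on $d$, with $-\theta$ and $-\theta-\beta$ the largest and smallest increments of $f$.*

*Proof.* Necessity holds because $\lfloor y+\lambda h\rfloor-\lfloor y\rfloor$ equals $\lfloor\lambda h\rfloor$ or $\lfloor\lambda h\rfloor+1$.

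For sufficiency we may assume that $f$ is not affine. Write its increments as a binary word, with 1 for the smaller value. Sliding a block of length $h$ by one place changes its number of ones by at most one, and this number takes at most two values. Hence any two blocks of equal length differ by at most one in their number of ones; that is, the word is *balanced*. Every finite balanced word has the form $\lfloor\lambda(k+1)+c\rfloor-\lfloor\lambda k+c\rfloor$ with $\lambda,c\in[0,1)$; see [17], Section 2.1. Choose one pair $(\lambda,c)$ for each balanced word of length $d$. ∎

## 4. Sample mean based indices with a second statistic

**Definition 4.1.** A *score* $F$ consists of a function
$$f(t,c)=\alpha-\theta t-\beta\lfloor\lambda t+c\rfloor,\qquad\beta>0,$$
and a law $G$ on $[0,1]$. Its *size* is $\max\{|\alpha|,|\theta|,|\lambda|,\beta,1/\beta\}$. It is *admissible at $z$* if
$$\int\log\Big(\int e^{f(t,c)}\rho(dt)\Big)G(dc)\le0\qquad\text{for all }\rho\in\mathcal N\text{ with }m_\rho>z.\tag{4.1}$$
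Its *drift* under $\nu$, with tolerance $\varepsilon\ge0$, is
$$W_\varepsilon(\nu,F)=\iint f(t,c+\varepsilon)\,\nu(dt)\,G(dc).$$

A *selection* $\mathbf F$ assigns to some or all triples $(x,\kappa,z)$ with $\kappa\ge0$ a score admissible at $z$. Its *rate* $K^{\mathbf F}(\nu,z)$ is the supremum of those $\kappa_0>0$ for which there is $\varepsilon>0$ with the following property. Whenever $|x-m_\nu|\le\varepsilon$, $|y-z|\le\varepsilon$ and $0\le\kappa\le\kappa_0$, the score $\mathbf F(x,\kappa,y)$ is defined, has size at most $1/\varepsilon$, and satisfies
$$W_\varepsilon(\nu,\mathbf F(x,\kappa,y))\ge\kappa+\varepsilon.\tag{4.2}$$
The rate is zero if there is no such $\kappa_0$.

The argument $\kappa$ will be approximately $(\log n)/i$ for an arm with count $i$. Through it the score can adapt to features of $\nu$, such as the variance, that the mean does not determine.

*The clock rule.* Fix a score with offsets $c_i$, an integer $Q\ge1$ and a threshold $D>\beta$. For an arm with count $i$ and reward sum $S$, put $Y=\lambda S+c_1+\dots+c_i$. An integer *tick* $v$ is *due* for the arm if
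$$v\equiv i+2\lfloor QY\rfloor\pmod{2Q}.$$
The *evidence* at tick $v$ is
$$\Lambda=\alpha i-\theta S+\beta\Big(\frac{v-i}{2Q}-Y\Big).$$
The clock rule asks for a play when $v$ is due and $0\le\Lambda<D$. It depends on the rewards only through $S$.

**Definition 4.2** (the policy $\phi^{\mathbf F}$). Let $n_r=\lceil e^{r^2}\rceil$. Round $r$ consists of the decisions at times $n_r\le n<n_{r+1}$. Its parameters are
$$M=\lceil\log r\rceil,\qquad\eta=M^{-1/2},\qquad D=2r(1+\eta)/M,\qquad Q=r^4.$$
They carry a subscript when the round must be specified. Before a round $r_0$, chosen sufficiently large in terms of $p$, the index is $-i$. Each round from $r_0$ on has three phases.

*Phase 1* ($n_r\le n<3n_r$). The index is $i$. A single arm, the *leader*, receives all these plays. The other arms are *challengers*. Throughout Phase 2 the leader will be the only arm with $i>2n_r$, so the common index function can recognize it.

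*Phase 2* ($3n_r\le n<4n_r$). The leader has index 1 if it *yields*, and 3 otherwise. A challenger has index 2 if it *bids*, and 0 otherwise. Thus a bidder is played if there is one and the leader yields. In all other cases the leader is played.

During the first $pr^2$ plays, the leader yields and challengers with $i<r^2/M$ bid. Then come $M$ *passes*. In pass $m\in\{1,\dots,M\}$, the points
$$(kM+m)/M^2,\qquad k\in\mathbb Z,\ |k|\le M^2+M,$$
cut $\mathbb R$ into intervals, each cut point belonging to the interval on its right. A *cell* is a product $C_1\times C_2\times C_3$ of such intervals with $C_3$ bounded. The *anchor* of a bounded cell is its lower corner, with the second coordinate replaced by its positive part. A cell is *scored* if it is bounded and $\mathbf F$ assigns to its anchor a score of size at most $M$.

The pass has one *window* for each cell, in a fixed order. A window consists of the ticks $v=-r^9,\dots,r^9$, each lasting $p$ plays. Within it the arms act as follows.

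- The leader yields if and only if its sample mean is in $C_3$.
- A challenger with count $i$ and sample mean $x$ is *eligible* if
$$x\in C_1,\qquad r^2/i\in C_2,\qquad i<r^4,\qquad iJ(x,\min C_3)<(1+\eta)r^2.\tag{4.3}$$
- If the cell is scored, an eligible arm bids when the clock rule for that score asks for a play. If the cell is not scored, an eligible arm always bids. No other arm bids.

There are $O(M^7)$ windows in all, so they fit into Phase 2. After the last window the leader does not yield.

*Phase 3* ($4n_r\le n<n_{r+1}$). The index is $\arctan x$ if $i\ge r^3$, and $-2$ otherwise.

The round, phase, window and tick are functions of $n$. Hence $\phi^{\mathbf F}$ is a sample mean based index policy.

**Theorem 4.3.** *Let $p\ge2$, let $\mathcal N$ satisfy* (2.1)*, and let $\mathbf F$ be any selection. However ties are broken, $\phi^{\mathbf F}$ satisfies, at every configuration and for every inferior arm $j$,*
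$$\limsup_{n\to\infty}\frac{ET_n(j)}{\log n}\le\frac1{K_j},\qquad K_j:=\max\{J(m_{\rho_j}^+,m^{*-}),\,K^{\mathbf F}(\rho_j,m^*)\}.$$
*Consequently $\limsup_nR_n/\log n\le\sum_{j:\Delta_j>0}\Delta_j/K_j$.*

*Proof.* Let $B_r$ be the event that an inferior arm is played in Phase 3 of round $r$. The leader of round $r+1$ starts that round with count at least $n_{r+1}/p>4n_r$, so it was played in Phase 3 of round $r$. It is therefore optimal unless $B_r$ occurs.

Let $V_r$ be the number of Phase 2 plays of arm $j$ as a challenger in rounds up to $r$. For $n_r<n\le n_{r+1}$ we have $\log n\ge r^2$ and
$$ET_n(j)\le4n_{r_0}+\sum_{s\ge r_0}4n_{s+1}P(B_s)+EV_r.$$
The series converges by Lemma 4.5, and Lemma 4.6 bounds $EV_r$. ∎

**Lemma 4.4.** *The following hold for a challenger in the window of a scored cell.*

(a) *If it is played $k+1$ times, its first $k$ rewards in the window satisfy*
$$\sum f(X_i,c_i+1/Q)<D+k\beta/Q.$$

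(b) *If it is eligible throughout and the leader yields throughout, then some run of its consecutive rewards in the window satisfies*
$$\sum f(X_i,c_i)\ge D-2M.$$

*Proof.* Suppose that the arm is played at tick $v$, with evidence $\Lambda$, and receives its $i$th reward. Let $Y$ refer to its state before the play. Put $y=\lambda X_i+c_i$ and $l=\lfloor Q(Y+y)\rfloor-\lfloor QY\rfloor$. Then
$$|l/Q-y|<1/Q,\qquad\lfloor y\rfloor\le\lfloor l/Q\rfloor\le\lfloor y+1/Q\rfloor.$$
By parity, $v$ is no longer due. So each arm is played at most once per tick, and every bidder is served if the leader yields throughout the tick.

The next due tick is $v+1+2(l-Q\lfloor l/Q\rfloor)$. Its evidence $\Lambda'$ satisfies
$$\Lambda'-\Lambda=\alpha-\theta X_i-\beta\lfloor l/Q\rfloor+\beta(l/Q-y).$$
Therefore
$$f(X_i,c_i+1/Q)-\beta/Q\le\Lambda'-\Lambda\le f(X_i,c_i)+\beta/Q.\tag{4.4}$$
While the arm is not played, its evidence rises by $\beta$ from one due tick to the next. As every play has evidence in $[0,D)$, summing the lower bound in (4.4) proves (a).

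For (b), note that $\Lambda=\beta v/(2Q)+O(M^3r^4)$ in every eligible state, and that $\beta\ge1/M$. So the evidence is negative during the first $2Q$ ticks and at least $D$ during the last $2Q$ ticks.

Let $\Lambda_k$ be the first non-negative evidence at a due tick after $k$ plays in the window. Then $\Lambda_0<\beta$. If the $k$th play returns $X_i$, then (4.4) gives
$$\Lambda_k\le\max\{\beta,\ \Lambda_{k-1}+f(X_i,c_i)+\beta/Q\}.$$
Plays continue until $\Lambda_k\ge D$. Sum from the last $k$ with $\Lambda_k\le\beta$. There are at most $r^4=Q$ terms and $\beta\le M$, which proves (b). ∎

Different passes have different cut points, and all cut points lie in $M^{-2}\mathbb Z$. This gives the following property.

**(G)** If the three projections of a subset of $\mathbb R^2\times[-M,M]$ have diameter less than $M^{-2}$, then it lies in a single cell in all but at most three passes. In every pass it meets at most eight cells.

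**Lemma 4.5.** *For all large $r$, $P(B_r)\le2\exp\{-(1+\eta/4)r^2\}$.*

*Proof.* Fix an optimal arm, denoted by $*$. Fix $z_0<m^*$ larger than every inferior mean, and put $s_0=\lceil r/M\rceil$. Let $\Omega_r$ be the event that:

1. at all counts $i\ge r^3$, the sample means of optimal arms exceed $z_0$ and those of inferior arms are below $z_0$;
2. at all counts $i\ge n_{s_0}$, every sample mean is within $1/r$ of its expectation;
3. $\sum_{k\le i}|X_k^*|\le M^4i$ for all $i\ge r^2/M^3$.

Exponential bounds give $P(\Omega_r^c)\le e^{-2r^2}$ for large $r$. In particular, the third condition fails at a given $i$ with probability at most $e^{-cM^4i}$.

On $B_r\cap\Omega_r$, every optimal arm has count below $r^3$ when Phase 3 of round $r$ begins. So in each round $s\in(s_0,r]$ the leader is inferior, with sample mean below $z_0$. During the passes of that round, arm $*$ is a challenger whose count satisfies
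$$r^2/M^3\le s^2/M_s\le i<r^3\le s^4.$$

*Most rounds are quiet.* Call round $s$ *quiet* if both $\bar X^*_i$ and $s^2/i$ oscillate by less than $M_s^{-2}$ during its passes. If $s^2/i$ violates this, then $\log i$ increases by at least $M^{-3}$. That can happen in only $O(M^4)$ rounds.

Also $|\bar X^*_i-\bar X^*_{i-1}|\le(|X^*_i|+|\bar X^*_{i-1}|)/i$. By condition 3, the sample mean has total variation at most $3M^4$ while the count doubles, and hence $O(M^5)$ altogether. Thus all but $O(M^7)$ of the rounds in $(s_0,r]$ are quiet.

*A quiet round forces unlikely events.* Let $H_s$ be the event that, by the end of round $s$, arm $*$ has reached a count $i\le s^4$ with $iJ(\bar X_i^*,z_0)\ge(1+\eta_s)s^2$. Lemma 3.1 gives
$$P(H_s)\le s^4e^{-(1+\eta)s^2}.\tag{4.5}$$

Let $A_{s,m}$ be the event that, during pass $m$ of round $s$, arm $*$ receives a run of consecutive rewards with indices at most $s^4$ such that $\sum f(X_i^*,c_i)\ge D_s-2M_s$, for the score of some scored cell with $\min C_3<z_0$.

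The logarithm in (4.1) is monotone in $c$ and varies by at most $\beta$ on $[0,1]$. By Lemma 3.2, each fixed run of fresh rewards has $Ee^{\sum f}\le e^{CM_s\log s}$. Markov's inequality and a union bound over runs and cells give, with a larger $C$,
$$P(A_{s,m}\mid\text{history before the pass})\le q_s:=\exp(-D_s+CM_s^2).$$
Since $3/M_s=o(\eta_s)$ and $\eta_s\ge\eta$, for large $r$ we have
$$q_s^{M_s-3}\le\exp\{-(1+\eta/2)(2s-1)\}.\tag{4.6}$$

Suppose that, on $B_r\cap\Omega_r$, round $s$ is quiet and $H_s$ fails. By (G), in at least $M_s-3$ passes there is a window throughout which arm $*$ is eligible and the leader yields. The cell of that window is scored. Otherwise every play in the window would go to a bidder, whereas bidders can receive at most $ps^4$ plays. Lemma 4.4(b) shows that $A_{s,m}$ occurs in each of these passes.

*The union bound.* Let $\sigma$ be the last round in $(s_0,r]$ for which $H_\sigma$ occurs, or $s_0$ if there is none. All but $O(M^7)$ rounds $s\in(\sigma,r]$ contain $M_s-3$ passes in which $A_{s,m}$ occurs. There are at most $r2^{rM}$ choices of $\sigma$ and of these passes. By successive conditioning, (4.5) and (4.6), each choice has probability at most
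$$r^4\exp\{-(1+\eta/2)(r^2-s_0^2-O(rM^7))\}.$$
Both $s_0^2$ and $rM^7$ are $o(\eta r^2)$, and the lemma follows. ∎

**Lemma 4.6.** $\limsup_r EV_r/r^2\le1/K_j$.

*Proof.* Write $\nu=\rho_j$. If $K^{\mathbf F}(\nu,m^*)>0$, fix $\kappa_0$ and $\varepsilon$ as in (4.2). Let $\Gamma_r$ be the event that:

1. $B_{r-1}$ fails, and the sample means of optimal arms are within $1/r$ of $m^*$ at all counts $i\ge n_r$;
2. $|\bar X_i^j-m_\nu|\le M^{-3}$ for all $i\ge r^2/M$;
3. for every score $F$ used in round $r$ and every run of $k\ge\sqrt r$ consecutive indices in $[1,r^4]$,
$$\sum f(X_i^j,c_i+\varepsilon)\ge k\,(W_\varepsilon(\nu,F)-\varepsilon/4).$$

Omit condition 3 if the rate is zero.

In condition 3, the expected sum differs from $kW_\varepsilon$ by $O(M^2)$, by Lemma 3.2. Each summand is the sum of a constant, the term $-(\theta+\beta\lambda)X_i^j$, and a variable in $[0,\beta]$. So a given run fails with probability $O(e^{-c\sqrt r/M^4})$. Together with Lemma 4.5, this shows that $P(\Gamma_r^c)$ decreases faster than every power of $r$. Hence
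$$Z:=\sum_s s^4\,1\{\Gamma_s^c\}$$
is integrable. It bounds the challenger plays of arm $j$ in the rounds where $\Gamma_s$ fails.

For large $r$, on $\Gamma_r$, arm $j$ is played in a window only if its anchor $(x,\kappa,y)$ satisfies $|x-m_\nu|\le2/M$ and $|y-m^*|\le2/M$.

*The bound from $J$.* Fix $m_\nu<w<z<m^*$ with $J(w,z)>0$. By (4.3), such a play requires $iJ(w,z)<(1+\eta)r^2$. The plays that precede the passes require $i<r^2/M$. Therefore
$$V_r\le r^2/J(w,z)+o(r^2)+Z,$$
where the $o(r^2)$ term is deterministic. Take expectations and optimize over $w$ and $z$.

*The bound from $\mathbf F$.* Call a challenger play of arm $j$ in round $r$ *late* if it is made at a count $i\ge r^2/\kappa_0$. Work on $\Gamma_r$ with $r$ large. A late play occurs in a window whose anchor has $\kappa\le\kappa_0$, so the cell is scored. By Lemma 4.4(a), (4.2) and condition 3, that window gives arm $j$ at most
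$$1+D/(\kappa+\varepsilon/2)\tag{4.7}$$
plays. Runs shorter than $\sqrt r$ are covered too, since $D/\sqrt r\to\infty$.

There are thus $O(rM^6)$ late plays in the round, and during them $r^2/i$ varies by $O(M^6/r)$. By (G), they occur in at most $M+21$ windows. Put
$$i_r=\max\{T_{n_r}(j),\,r^2/\kappa_0\}.$$
The anchors of those windows have $\kappa\ge r^2/i_r-2/M$. Since $(M+21)D=(2+o(1))r$, (4.7) bounds the number of late plays by
$$\frac{2r}{r^2/i_r+\varepsilon/4}-1.\tag{4.8}$$

Put $y_r=i_r/r^2$ and $\gamma=\kappa_0/(\kappa_0+\varepsilon/4)<1$. On $\Gamma_r\cap\Gamma_{r+1}$, arm $j$ is played in round $r$ only as a challenger in Phase 2. So (4.8) gives
$$y_{r+1}\le\max\Big\{\frac1{\kappa_0},\ y_r\frac{r^2+2\gamma r}{(r+1)^2}\Big\}.$$
By the Borel–Cantelli lemma, this holds for all large $r$ almost surely. The factors multiplying $y_r$ are less than one and have product zero, so $y_r\to1/\kappa_0$. Hence $\limsup_r V_r/r^2\le1/\kappa_0$ almost surely.

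Finally, (4.8) is at most $8r/\varepsilon$, so $V_r/r^2\le C+Z$ for a constant $C$. The reverse Fatou lemma gives $\limsup_r EV_r/r^2\le1/\kappa_0$. Let $\kappa_0$ increase to $K^{\mathbf F}(\nu,m^*)$. ∎

## 5. Particular families of probability measures

Theorem 5.1 of [1] establishes efficiency for families whose log-likelihood ratios are affine. Our first result shows exactly how far this extends on a finite lattice, for two arms and monotone likelihood ratios.

**Theorem 5.1.** *Let $\mathcal N=\{\nu_x\}$ be a family of laws with support $\{0,\dots,d\}$, parametrized continuously by the mean $x$ in an open interval. Suppose that $f_{xz}(k)=\log(\nu_x(k)/\nu_z(k))$ is non-increasing in $k$ whenever $x<z$. The following are equivalent.*

(i) *Every $f_{xz}$ with $x<z$ is a staircase.*

(ii) *For every $p\ge2$, some sample mean based index policy is asymptotically efficient, however ties are broken.*

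(iii) *For $p=2$, some memoryless policy is asymptotically efficient.*

*Proof.* The family is stochastically increasing, so $\int e^{f_{xz}}d\nu_y\le1$ for $y\ge z$. The variational inequality
$$\mathcal I(\pi,\rho)\ge\int f\,d\pi-\log\int e^f d\rho\tag{5.1}$$
and continuity then give $I(\nu_x,z)=\mathcal I(\nu_x,\nu_z)>0$.

Assume (i). When $f_{xz}$ is not affine, let $\mathbf F(x,\kappa,z)$ be its representation from Lemma 3.3, with $G$ a point mass. This score is admissible at $z$. Near a pair at which $f_{xz}$ is not affine, the sizes are bounded. Only finitely many $(\lambda,c)$ occur, so $W_\varepsilon=W_0$ for small $\varepsilon$. Continuity gives $K^{\mathbf F}(\nu_x,z)=\mathcal I(\nu_x,\nu_z)$ at such pairs.

If $f=f_{xz}$ is affine, extend it affinely to $\mathbb R$. Then (5.1) gives $J(w,y)\ge f(w)-\log\int e^fd\nu_y$, which tends to $\mathcal I(\nu_x,\nu_z)$ as $w\downarrow x$ and $y\uparrow z$. Theorem 4.3 now yields (ii). Breaking ties by label shows that (ii) implies (iii).

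Suppose that some $f_{xz}$ is not a staircase. By Lemma 3.3, one of its $h$-step differences takes three values. By continuity, Theorem 2.2 applies to $\nu=\nu_x$ and $\rho=\nu_y$ for all $y>z$ close to $z$, with fixed $a$, $\delta$ and point masses $\mu_l$. Letting $y\downarrow z$ contradicts (iii). ∎

Next consider the shifted families $\mathcal N=\{\rho^x:x\in\mathbb R\}$, where $m_\rho=0$. Assume that the cumulant generating function $c_\rho$ is steep, and let $I_\rho$ be its convex conjugate. For gaps $0<\Delta<\bar\Delta:=-\inf\operatorname{supp}\rho$, the denominator in (2.2) is $I_\rho(-\Delta)$; see [1], Theorem 5.3.

**Theorem 5.2.** *For such a family there is one selection with $K^{\mathbf F}(\rho^x,x+\Delta)>I_\rho(-\Delta)$ for all $x$ and all $\Delta\in(0,\bar\Delta)$ for which $\rho^{-\Delta}$ is not an exponential tilt of $\rho$. Unless $\rho$ is Gaussian, the excluded gaps form a discrete set.*

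*Proof.* Fix such a gap and put $\nu=\rho^{-\Delta}$. By steepness there is $\theta>0$ for which the law $\tilde\rho(dt)\propto e^{-\theta t}\rho(dt)$ has mean $-\Delta$. By assumption $\tilde\rho\ne\nu$. Consider the function
$$c\mapsto\int\{\lambda t+c\}\,(\nu-\tilde\rho)(dt)\tag{5.2}$$
on $[0,1]$. Its integral is zero. Its first Fourier coefficient is a non-zero multiple of the difference of the two characteristic functions at $2\pi\lambda$. Hence (5.2) is positive for some $\lambda>0$ and some $c$.

Put $f(t)=\alpha-\theta t+\beta\{\lambda t+c\}$, with $\alpha$ chosen so that $\int e^fd\rho=1$. At $\beta=0$, the integral $\int f\,d\nu$ equals $I_\rho(-\Delta)$, and its derivative in $\beta$ is (5.2). So for small $\beta>0$ we obtain a non-increasing staircase with $\int f\,d\nu>I_\rho(-\Delta)$. Monotonicity makes $f(\cdot-z)$ admissible at $z$.

The floor function is upper semicontinuous. By Fatou's lemma, the drift is therefore lower semicontinuous in the shift and the tolerance. As $I_\rho(-\Delta)$ is continuous on $(0,\bar\Delta)$, each such $f$ gives a strict improvement on an open set of gaps. Cover the union of these open sets by a locally finite family of compact intervals, each contained in one of them. Let $\mathbf F(x,\kappa,z)$ be $f(\cdot-z)$, where $f$ belongs to an interval containing $z-x$. Near a given gap only finitely many $f$ are used, and each improves strictly at that gap. This proves the first assertion.

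If $\rho^{-\Delta}=\tilde\rho$, then $c_\rho$ is finite everywhere and $c_\rho''$ has period $\theta$. These periods form a discrete set unless $c_\rho''$ is constant. Since $\theta\mapsto\Delta$ is a homeomorphism, the second assertion follows. ∎

Finally, let $\mathcal N$ consist of all laws on $[0,1]$. For $0\le x<z<1$, data processing shows that $J(x,z)$ is the Bernoulli divergence $\operatorname{kl}(x,z)$, which is also the constant of kl-UCB [6]. For $m_\nu<z<1$, the duality formula of Honda and Takemura [12] (see also [10]) states that

$$I(\nu,z)=\max_{0\le b\le1/(1-z)}L(b),\qquad L(b):=\int\log(1+b(z-t))\,\nu(dt).\tag{5.3}$$

**Theorem 5.3.** *For this family there is one selection with properties* (i) *and* (ii) *for every law $\nu$ not concentrated on $\{0,1\}$.*

(i) *$K^{\mathbf F}(\nu,z)>\operatorname{kl}(m_\nu,z)$ for all $z\in(m_\nu,1)$.*

(ii) *If $\nu$ has mean $m$ and variance $\sigma^2>0$, then, as $\Delta=z-m\downarrow0$,*
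$$\frac1{K^{\mathbf F}(\nu,z)}\le\frac1{I(\nu,z)}+O(1),\qquad\text{whereas}\qquad\frac1{\operatorname{kl}(m,z)}-\frac1{I(\nu,z)}\sim\frac{2(m(1-m)-\sigma^2)}{\Delta^2}.$$

(iii) *Suppose that $\nu$ has a non-zero absolutely continuous part, or four equally spaced atoms. There is $c_\nu>0$ such that the following holds for all small $\Delta$. If $p=2$, $\rho_1=\nu$ and $m_{\rho_2}=z=m_\nu+\Delta$, then every uniformly good memoryless policy satisfies*
$$\liminf_{n\to\infty}\frac{ET_n(1)}{\log n}\ge\frac1{I(\nu,z)}+c_\nu.$$

*Proof.* For $0<s<1$ put
$$\beta_s=-s-\log(1-s),\qquad H_s(t)=\frac{1-(1-st)e^{st}}{1-e^{-\beta_s}}.$$
Then $H_s$ is a distribution function on $[0,1]$ with density proportional to $te^{st}$. It is strictly convex, so $H_s(t)<t$ on $(0,1)$.

Let $A$ have distribution function $H_s$, and let $G$ be the law of $1-A$. Let $F_{s,z}$ be the score with this $G$ and
$$f(t,c)=-\log(1-sz)-st-\beta_s\lfloor t+c\rfloor.$$
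Since $\lfloor t+1-A\rfloor=1\{t\ge A\}$ almost surely,
$$\int e^{f(t,c)}G(dc)=\frac{1-st}{1-sz}.\tag{5.4}$$
By Jensen's inequality, $F_{s,z}$ is admissible at $z$. Its drift is
$$W_0(\nu,F_{s,z})=-\log(1-sz)+m_\nu\log(1-s)+\beta_s\int(t-H_s(t))\,\nu(dt).\tag{5.5}$$
The density of $G$ is bounded locally uniformly in $s$, so $W_\varepsilon\to W_0$ locally uniformly as $\varepsilon\downarrow0$.

For $0<x<z<1$, define $\mathbf F(x,\kappa,z)=F_{s,z}$, where
$$1-s=\Big(\frac{x(1-z)}{z(1-x)}\Big)^{\max\{1,\ \kappa/\operatorname{kl}(x,z)\}}.\tag{5.6}$$
By continuity and compactness,
$$K^{\mathbf F}(\nu,z)>\kappa_0\quad\text{if}\quad W_0(\nu,\mathbf F(m_\nu,\kappa,z))>\kappa\ \text{ for all }\kappa\in[0,\kappa_0].\tag{5.7}$$
When $x=m_\nu$ and $\kappa\le\operatorname{kl}(x,z)$, the first two terms of (5.5) add up to $\operatorname{kl}(x,z)$, and the third is positive. This proves (i). Parts (ii) and (iii) are proved in the Appendix. ∎

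### 5.1. Examples

**Example 5.4** (three outcomes). Let $\mathcal N$ consist of all laws on $\{0,a,1\}$, where $0<a<1$. We show that this two-parameter family admits an asymptotically efficient sample mean based index for every $p\ge2$.

Formula (5.3) still holds, since mass outside these three points can be moved to 1. On the three points,
$$\log\frac{1-st}{1-sz}=\alpha-\theta t-\beta\lfloor t\rfloor,$$
with $\beta>0$ by strict concavity. This is a score admissible at $z$.

Let $\nu_{x,u}$ have mean $x$ and mass $u$ at $a$. The drift of the score under $\nu_{x,u}$, for all small tolerances, is
$$-\log(1-sz)+x\log(1-s)+u\,[\log(1-sa)-a\log(1-s)].\tag{5.8}$$
The bracket is positive. By (5.3), the supremum of (5.8) over $s\in(0,1)$ is $I(\nu_{x,u},z)$. If $0<x<z<1$ and $u$ is less than its largest possible value, the maximizer is unique and continuous in $(x,u,z)$. Define $\mathbf F(x,\kappa,z)$ by this maximizer, at the least such $u$ with $I(\nu_{x,u},z)\ge\kappa$, when there is one.

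Let $\nu=\nu_{m,u'}$ with $u'>0$, and let $m<z<1$ and $\kappa_0<I(\nu,z)$. There is $u''<u'$ with $I(\nu_{m,u''},z)>\kappa_0$. For $(x,y)$ near $(m,z)$ and $\kappa\le\kappa_0$, the selected $u$ is at most $u''$, and $s$ stays in a compact subset of $(0,1)$. By (5.8), the drift under $\nu$ is at least $\kappa+c(u'-u'')-O(|x-m|)$ for some $c>0$. Hence $K^{\mathbf F}(\nu,z)\ge I(\nu,z)$.

In the remaining cases, $u'=0$ or $z=1$, we already have $J(m^+,z^-)=I(\nu,z)$. So $\phi^{\mathbf F}$ is asymptotically efficient.

**Example 5.5** (unknown probability of zero). Let $\mathcal N=\{(1-q)\delta_0+q\mu:0<q<1\}$, where $\mu$ is a known law with support $\{1,\dots,d\}$. The log-likelihood ratios are monotone affine functions of $\lfloor(k+d-1)/d\rfloor$. Theorem 5.1 gives an efficient sample mean based index, although for $d\ge2$ the sample mean is not a sufficient statistic.

**Example 5.6** (Laplacian). Take the shifts of $\rho(dt)=\frac12e^{-|t|}dt$, as in Example 5.9 of [1]. As $\Delta=z-x\downarrow0$,
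$$I(\rho^x,z)=e^{-\Delta}+\Delta-1\sim\Delta^2/2,\qquad J(x^+,z^-)\sim\Delta^2/4.$$
For $0<\Delta<1/2$, select $f(t)=\alpha-2\Delta\lfloor\Delta(t-x)\rfloor$, normalized by $\int e^fd\rho^z=1$. It is non-increasing, and hence admissible at $z$.

For $|t-x|<1/\Delta$ the floor equals $-1\{t<x\}$, so $e^{-\alpha}=1+\sinh\Delta+O(e^{-1/\Delta})$. Under $\rho^x$ the floor has mean $-1/2$, by symmetry. The drift is continuous in the parameters, so
$$K^{\mathbf F}(\rho^x,z)=\Delta-\log(1+\sinh\Delta)+O(e^{-1/\Delta})\sim\Delta^2/2.$$
As the gap tends to zero, this removes the factor of two lost in (2.2).

## 6. Conclusion

The timing of plays allows a sample mean based index to use one staircase statistic in addition to the mean. This improves the contraction constant for every number of arms, and it attains the Lai–Robbins bound in several families where that constant does not. For two arms, Theorem 2.2 shows that staircases are the only possibility in the setting of Theorem 5.1, and that the bounded excess in Theorem 5.3 cannot in general be made to vanish.

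The results are asymptotic. The indices are not monotone in the time or in the sample mean, and we make no claim about moderate horizons. Our converse concerns two arms only, and we have not determined the exact two-armed constant when it differs from that of Lai and Robbins.

## Appendix

Fix $\nu$ with mean $m$ and variance $\sigma^2>0$, and let $z=m+\Delta$. Write $I=I(\nu,z)$ and $J=\operatorname{kl}(m,z)$. Implied constants depend on $\nu$.

In (5.3), $L$ is concave with $L(0)=0$ and $L'(0)=\Delta$. Also $L''(b)=-\sigma^2(1+O(\Delta))$ for $b=O(\Delta)$. So the maximizer $b^*$ and the two constants satisfy
$$b^*=\frac{\Delta}{\sigma^2}(1+O(\Delta)),\qquad I=\frac{\Delta^2}{2\sigma^2}(1+O(\Delta)),\qquad J=\frac{\Delta^2}{2m(1-m)}(1+O(\Delta)).$$
For $b=O(\Delta)$, Taylor's theorem at $b^*$ gives
$$L(b)=I\,\big[1-(1+O(\Delta))(1-b/b^*)^2\big].\tag{A.1}$$

*Proof of Theorem 5.3(ii).* The assertion about $\operatorname{kl}$ follows from the expansions above.

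Let $\kappa=I(1-q)\in[J,I]$. Take $s$ from (5.6) with $x=m$, and put $b=s/(1-sz)$. Then
$$s=\frac{2\kappa}{\Delta}(1+O(\Delta)),\qquad\text{so that}\qquad1-b/b^*=q+O(\Delta).$$
The right side of (5.4) equals $1+b(z-t)$. For fixed $t$, the variable $f(t,c)$ ranges over an interval of length $\beta_s=O(\Delta^2)$. Hoeffding's lemma [14] therefore gives $W_0\ge L(b)-\beta_s^2/8$. By (A.1),
$$\frac{W_0-\kappa}{I}\ge q(1-q)-O(\Delta)\,q-O(\Delta^2).$$
Here $1-q\ge J/I$, which is bounded away from zero. So for a large constant $C$ and all small $\Delta$, the right side is positive whenever $q\ge C\Delta^2$. The range $\kappa\le J$ was covered in part (i). By (5.7), $K^{\mathbf F}(\nu,z)\ge I(1-C\Delta^2)$. Since $I$ is of order $\Delta^2$, the claim follows. ∎

*Proof of Theorem 5.3(iii).* There are $h>0$ and a non-zero measure $\mu$, carried by an interval of length $h/2$, such that $\mu^{kh}\le\nu$ for $k=0,1,2,3$. With four equally spaced atoms, take a point mass. In the other case, choose a set $B$ of positive measure on which the density of the absolutely continuous part is bounded away from zero. For small $h$ the set $\bigcap_{k=0}^3(B-kh)$ has positive measure. Take a small multiple of Lebesgue measure on a short piece of it.

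For small $\Delta$ we have $L'(b^*)=0$. Hence $\rho_0(dt)=\nu(dt)/(1+b^*(z-t))$ is a probability law with mean $z$, and $\mathcal I(\nu,\rho_0)=I$. The function $f(t)=\log(1+b^*(z-t))$ satisfies $f''\le-c\Delta^2$ on $[0,1]$. So its $h$-step differences satisfy the inequalities of Theorem 2.2 with
$$(\mu_1,\mu_2,\mu_3)=(\mu^{2h},\mu^h,\mu),\qquad\delta=ch^2\Delta^2/2.$$

Let $\rho=(1-\varepsilon)\rho_0+\varepsilon\delta_1$, where $\delta_1$ is the point mass at 1. Its mean exceeds $z$. As $\varepsilon\downarrow0$, $\log(d\nu/d\rho)$ tends to $f$ in $L^\infty(\nu)$. Theorem 2.2 thus applies to $\rho$ with $\delta/2$ in place of $\delta$. Letting $\varepsilon\downarrow0$ gives, for some $c'>0$,
$$\liminf_{n\to\infty}\frac{ET_n(1)}{\log n}\ge\frac1{I-c'\Delta^4}\ge\frac1I+\frac{c'\Delta^4}{I^2}.$$
The last term is bounded away from zero. ∎

## References

[1] Agrawal, R. (1995) Sample mean based index policies with $O(\log n)$ regret for the multi-armed bandit problem. *Adv. Appl. Prob.* **27**, 1054–1078.

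[2] Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002) Finite-time analysis of the multiarmed bandit problem. *Machine Learning* **47**, 235–256.

[3] Baudry, D., Pesquerel, F., Degenne, R. and Maillard, O.-A. (2023) Fast asymptotically optimal algorithms for non-parametric stochastic bandits. *Adv. Neural Inf. Process. Syst.* **36**.

[4] Borodin, A., Diaconis, P. and Fulman, J. (2010) On adding a list of numbers (and other one-dependent determinantal processes). *Bull. Amer. Math. Soc.* **47**, 639–670.

[5] Burnetas, A. N. and Katehakis, M. N. (1996) Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* **17**, 122–142.

[6] Cappé, O., Garivier, A., Maillard, O.-A., Munos, R. and Stoltz, G. (2013) Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* **41**, 1516–1541.

[7] Chan, H. P. (2020) The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.* **48**, 346–373.

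[8] Cover, T. M. (1968) A note on the two-armed bandit problem with finite memory. *Inform. Control* **12**, 371–377.

[9] Csiszár, I. (1984) Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Prob.* **12**, 768–793.

[10] Garivier, A., Hadiji, H., Ménard, P. and Stoltz, G. (2018) KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. arXiv:1805.05071.

[11] Hochbaum, D. S. and Maass, W. (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* **32**, 130–136.

[12] Honda, J. and Takemura, A. (2010) An asymptotically optimal bandit algorithm for bounded support models. *Proc. 23rd Conf. Learning Theory*, 67–79.

[13] Honda, J. and Takemura, A. (2012) Stochastic bandit based on empirical moments. *Proc. 15th Int. Conf. Artificial Intelligence and Statistics*.

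[14] Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

[15] Kuipers, L. and Niederreiter, H. (1974) *Uniform Distribution of Sequences.* Wiley, New York.

[16] Lai, T. L. and Robbins, H. (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6**, 4–22.

[17] Lothaire, M. (2002) *Algebraic Combinatorics on Words.* Cambridge University Press.

[18] Meka, R. and Zuckerman, D. (2013) Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.* **42**, 1275–1301.

[19] Page, E. S. (1954) Continuous inspection schemes. *Biometrika* **41**, 100–115.

[20] Panda, S. and Agrawal, S. (2026) Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.

[21] Ramdas, A. (2026) Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
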